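\documentclass[10pt,a4paper]{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\title{Efficient estimation of copula-based semiparametric finite mixture models by a monotonic MM algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study finite mixtures in which every component has a copula from a parametric family and its own unknown marginal distributions. We give an explicit MM (Minorization-Maximization) algorithm that is monotonic for a binned likelihood and whose iterates all have the prescribed copula. The main result is a dichotomy that needs no smoothness of the marginal densities and no separation of the components. If the mixture is identifiable to first order, the algorithm converges locally at a geometric rate that depends neither on the sample size nor on the number of bins. Its limit estimates the weights, the copula parameters and the values of the marginal distribution functions at the rate $n^{-1/2}$, with the smallest possible asymptotic variance. Otherwise, no estimator attains this rate locally uniformly for all of them. Both statements refer to data censored outside a window, which may be arbitrarily large. For the standard copula families, the first alternative holds for an open dense set of marginals, already in dimension two, and a suitable starting point can be computed from the data. For Gaussian copulas we obtain an explicit criterion.
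\end{abstract}

\section{Introduction}
Let the random vector $X=(X_1,\ldots,X_d)$, $d\ge2$, have the finite mixture density
\begin{equation}\label{model}
\sum_{j=1}^{m}\lambda_j\,c\big(F_{j1}(x_1),\ldots,F_{jd}(x_d);\rho_j\big)\prod_{k=1}^{d}f_{jk}(x_k).
\end{equation}
Here $m$ is given, the weights $\lambda_j$ are positive with unit sum, and $c(\cdot;\rho)$ is the density of a copula $C(\cdot;\rho)$ from a known family. Each component has its own marginal densities $f_{jk}$, with distribution functions $F_{jk}$, and no parametric form is assumed for them.

The case $c\equiv1$ is well developed. It is identifiable under mild conditions when $d\ge3$, but not when $d=2$ \cite{HZ,AMR}. A monotonic algorithm for it was given in \cite{LHC}, and rates of convergence for the corresponding estimator in \cite{DLM}. Gassiat, Rousseau and Vernet \cite{GRV} proved that a histogram likelihood estimates the weights efficiently if the bins are refined at a sufficiently slow, unspecified, rate. For $m=1$, efficient sieve estimators are available under smoothness conditions \cite{CFT}. If all components share their marginals, these can be estimated beforehand from ranks; see \cite{Liu} for recent consistency results.

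Much less is known about \eqref{model} itself. The algorithms of \cite{Mazo,MA} are stochastic and assume location or location-scale marginals. Levine and Mazo \cite{LM} proposed a deterministic algorithm for the full model and left its monotonicity open. The starting point of this manuscript is the work of Levine \cite{Levine}, who sought an algorithm that is monotonic and also keeps the copula structure. His algorithm is monotonic, but its iterates are unrestricted $d$-variate kernel estimates, to which $\rho_j$ is fitted afterwards. For $m=1$, for example, it returns the convolution of the target density with the kernel, whose copula is in general outside the family. We know of no consistency result for any of these procedures, and the simulations in both \cite{LM} and \cite{Levine} suggested a rate slower than $n^{-1/2}$ for the copula parameters.

We show that one algorithm can be monotonic, stay inside the model, and be statistically optimal. Theorem~\ref{main} says that it converges geometrically to an efficient estimator whenever root-$n$ estimation is possible at all, and identifies exactly when this is the case. Any number $K\to\infty$ of bins with $K\log K=o(\sqrt n)$ will do. Theorem~\ref{generic} shows that the favorable case is the typical one for every standard copula family. Thus the slow rate seen in simulations is not a general feature of the model. Exceptions exist, however, and one of them is as simple as two Gaussian copulas with opposite correlations.

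Three of the ideas we use are borrowed. Binning without approximation error comes from \cite{HT,GRV}. Minorization through a bound on the Hessian goes back to \cite{BL}. Splitting an information operator into a multiplication and a compact part is a standard device \cite[Chapter~25]{vdV}. The main work here is to make that splitting uniform in the grid, to turn it into a contraction property of the algorithm, and to prove that the operator is injective.

Section~\ref{algo} defines the algorithm and proves its monotonicity. Section~\ref{conv} contains the main theorem. Section~\ref{appl} verifies its hypothesis, and Section~\ref{concl} discusses the limitations of the results.

\section{Algorithm}\label{algo}
\subsection{General algorithm}
The copula parameter ranges over an open subset $R$ of a Euclidean space. We assume the following throughout.
\begin{itemize}
\item[(A1)] $C(u;\rho)$ and its lower-dimensional margins are infinitely differentiable in $(u,\rho)$ for $u$ in the open unit cube, and $c>0$ there.
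\end{itemize}
This covers the Gaussian, Student, Clayton ($\rho>0$), Gumbel, Frank and Farlie-Gumbel-Morgenstern (FGM) families. Since most of these densities are unbounded, we pool the tails. Fix a bounded window for each coordinate and rescale it to $[0,1]$. Put $Y_k=-\infty$ if $X_k\le0$, $Y_k=X_k$ if $0<X_k\le1$, and $Y_k=\infty$ if $X_k>1$. The data are $n$ independent copies $Y_i=(Y_{i1},\ldots,Y_{id})$ of $Y$.

Let $\nu$ be Lebesgue measure on $(0,1]$ plus unit masses at $\pm\infty$. From now on $f_{jk}$ denotes the $\nu$-density of $Y_k$ in component $j$, and $\eta=(\lambda,\rho,f)$ is the parameter. The law of $Y$ is determined by
\[
G_\eta(y)=\sum_j\lambda_jC\big(F_{j1}(y_1),\ldots,F_{jd}(y_d);\rho_j\big),\qquad y\in T^d,\quad T=[0,1]\cup\{\infty\}.
\]
Our only standing assumption on the true marginals is this.
\begin{itemize}
\item[(A2)] At the true parameter $\eta_0$, the $f_{jk}$ are bounded away from zero and infinity.
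\end{itemize}

A \emph{grid} consists of the two cells $\{\pm\infty\}$ and a partition of $(0,1]$ into $K$ intervals with lengths between $1/(2K)$ and $2/K$. Let $E_K$ denote averaging over cells, or over products of cells. Let $\Theta_K$ be the set of parameters whose densities are positive and constant on cells. We allow $K=\infty$, meaning that the cells are points.

The distribution function $F_{jk}$ assigns to each cell a subinterval of $[0,1]$: $[F_{jk}(x'),F_{jk}(x)]$ to $(x',x]$, and $[0,F_{jk}(0)]$ and $[F_{jk}(1),1]$ to the two tails. The cells containing $y_1,\ldots,y_d$ thus determine a box in $[0,1]^d$. Let $\bar c(y;\rho_j,f_j)$ be the copula probability of this box divided by its volume. By (A1), $\bar c$ is a smooth positive function of $\rho_j$ and of the endpoints other than $0$ and $1$, and it remains so when inner intervals shrink to points. The objective function is
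\[
L_n(\eta)=\frac1n\sum_{i=1}^n\log q_K(Y_i;\eta),\qquad q_K(y;\eta)=\sum_j\lambda_j\,\bar c(y;\rho_j,f_j)\prod_kf_{jk}(y_k),\qquad\eta\in\Theta_K.
\]
It is the exact log-likelihood of the binned data, and the true parameter of these data is $\eta_K=(\lambda,\rho,E_Kf)$, computed from $\eta_0$.

Next we define the step size. Given $\eta\in\Theta_K$, put $\delta_j=\min\{1,\operatorname{dist}(\rho_j,R^c)/2\}$. Let $\mathcal N_j$ be the convex set of pairs $(\rho_j',f_j')$ with $|\rho_j'-\rho_j|\le\delta_j$ and $f'_{jk}(\pm\infty)\ge f_{jk}(\pm\infty)/2$. On $\mathcal N_j$ the endpoints other than $0$ and $1$ stay in a compact subset of $(0,1)$. A perturbation $a_k$ of $f'_{jk}$ moves them by at most $\|a_k\|_1$. Hence there is $M\ge\max_j1/\delta_j$ such that, on each $\mathcal N_j$, for all $y$, all grids and all $v=(\dot\rho,a_1,\ldots,a_d)$,
\begin{equation}\label{M}
|D\log\bar c\,[v]|\le M|v|_1,\qquad|D^2\log\bar c\,[v,v]|\le M|v|_1^2,\qquad|v|_1^2:=|\dot\rho|^2+\sum_k\|a_k\|_1^2.
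\end{equation}
We fix $M$ as a locally bounded function of the copula parameters and the tail masses, and put $\gamma=\gamma(\eta)=1/(8dM^2)$. One iteration $\eta\mapsto\eta^+$ is as follows.
\begin{enumerate}
\item Compute $w_{ij}=\lambda_j\bar c(Y_i;\rho_j,f_j)\prod_kf_{jk}(Y_{ik})/q_K(Y_i;\eta)$ and $\hat\lambda_j=n^{-1}\sum_iw_{ij}$. Let $\hat f_{jk}$ be the histogram of $Y_{1k},\ldots,Y_{nk}$ with weights $w_{ij}/(n\hat\lambda_j)$.
\item Differentiate $\mathcal C_j(\rho_j',f_j')=(n\hat\lambda_j)^{-1}\sum_iw_{ij}\log\bar c(Y_i;\rho_j',f_j')$ at $(\rho_j,f_j)$. Let $r_j$ be the gradient in $\rho_j'$. Write the derivative in $f'_{jk}$ as $a\mapsto\int s_{jk}a\,d\nu$, where the step function $s_{jk}$ is centered by $\int s_{jk}f_{jk}\,d\nu=0$.
\item Put
\begin{equation}\label{update}
\lambda_j^+=\lambda_j+\gamma(\hat\lambda_j-\lambda_j),\qquad\rho_j^+=\rho_j+\gamma r_j,\qquad f_{jk}^+=f_{jk}+\gamma(\hat f_{jk}-f_{jk}+s_{jk}f_{jk}).
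\end{equation}
\end{enumerate}
The term $s_{jk}f_{jk}$ accounts for the presence of the marginals inside the copula. The update of \cite{LM} has no such term.

\begin{lemma}\label{mono}
If $\eta\in\Theta_K$, then $\eta^+\in\Theta_K$ and $L_n(\eta^+)\ge L_n(\eta)$, with equality only if $\eta^+=\eta$.
\end{lemma}
\begin{proof}
By \eqref{M}, $|r_j|\le M$. Taking $a=1_B/\nu(B)-1_{B'}/\nu(B')$ for cells $B,B'$ gives $|s_{jk}|\le2M$. So $f_{jk}^+$ is a density with $f_{jk}^+\ge f_{jk}/2$, and $(\rho_j^+,f_j^+)\in\mathcal N_j$.

Let $\eta'\in\Theta_K$ have $(\rho_j',f_j')\in\mathcal N_j$ for all $j$, and put $l_{jk}=\log(f'_{jk}/f_{jk})$. Jensen's inequality gives
\[
L_n(\eta')-L_n(\eta)\ge\sum_j\hat\lambda_j\Big\{\log\frac{\lambda_j'}{\lambda_j}+\sum_k\int\hat f_{jk}l_{jk}\,d\nu+\mathcal C_j(\rho_j',f_j')-\mathcal C_j(\rho_j,f_j)\Big\}.
\]
Taylor's formula and Pinsker's inequality $\|f'_{jk}-f_{jk}\|_1^2\le-2\int f_{jk}l_{jk}\,d\nu$ bound the increment of $\mathcal C_j$ from below by
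\[
r_j^\top(\rho_j'-\rho_j)-\frac M2|\rho_j'-\rho_j|^2+\sum_k\int\{s_{jk}(f'_{jk}-f_{jk})+Mf_{jk}l_{jk}\}\,d\nu.
\]
Put $\tau=1/\gamma-1\ge3M$. The last integral does not change if $s_{jk}$ is replaced by the nonnegative function $s_{jk}+\tau-M$. Since $f'_{jk}-f_{jk}\ge f_{jk}l_{jk}$, it is at least $\int(s_{jk}+\tau)f_{jk}l_{jk}\,d\nu$. Also $\sum_j\tau\lambda_j\log(\lambda_j'/\lambda_j)\le0$. Altogether,
\[
\gamma\{L_n(\eta')-L_n(\eta)\}\ge\sum_j\lambda_j^+\log\frac{\lambda_j'}{\lambda_j}+\sum_j\hat\lambda_j\Big\{\gamma r_j^\top(\rho_j'-\rho_j)-\frac12|\rho_j'-\rho_j|^2+\sum_k\int f_{jk}^+l_{jk}\,d\nu\Big\}.
\]
The right side vanishes at $\eta'=\eta$ and has its unique maximum at $\eta'=\eta^+$.
\end{proof}

\begin{remark}
The proof exhibits \eqref{update} as an MM step. As $q_K\le(2K)^d$, the values of $L_n$ along the iterates $\eta^{(t)}$ converge from every starting point. If $\log c$ is smooth on the closed cube, the same proof yields a monotonic algorithm for the smoothed likelihood of \cite{LM}. One replaces $\bar c$ by $c$, uses the posterior weights of that likelihood, and takes for $\hat f_{jk}$ the weighted kernel estimate.
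\end{remark}

\subsection{Practical implementation}\label{init}
For fixed $d$ and $m$, an iteration needs $O(n)$ evaluations of $C$ and its first derivatives. The function $s_{jk}$ is a cumulative sum, so no numerical integration is involved beyond that in $C$ itself.

A starting point can be built from a rough pilot estimate $\tilde\eta$. We measure its quality by the weak distance
\[
\|\eta-\eta'\|_*=|\lambda-\lambda'|+|\rho-\rho'|+\sum_{j,k}\sup_{[0,1]}|F_{jk}-F'_{jk}|.
\]
For $x\in[0,1]$ and $y\in T^{d-1}$, let $\Pi_{jk}(x,y)$ be the conditional distribution function, in component $j$, of the remaining coordinates given $X_k=x$. It is the derivative $\partial_kC(\cdot;\rho_j)$ evaluated at the marginal distribution functions. Let $T_N=\{0,1/N,\ldots,1,\infty\}$, where $N\to\infty$ and $N\le K$. For each $k$ and each cell $B=(x',x]$, choose $v\in\bR^m$ to minimize
\begin{equation}\label{reg}
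\max_{y\in T_N^{d-1}}\Big|\frac{\#\{i:Y_{ik}\in B,\ Y_{i,-k}\le y\}}{n\nu(B)}-\sum_jv_j\tilde\lambda_j\tilde\Pi_{jk}(x,y)\Big|.
\end{equation}
Set $f_{jk}^{(0)}=\max(v_j,1/n)$ on $B$. Take the weights, copula parameters and tail masses from $\tilde\eta$, and normalize the densities.

If no pilot is at hand, let $R_0\subset R$ be a compact set containing the true $\rho_j$. Take increasing finite sets of parameters satisfying (A2), whose union is $\|\cdot\|_*$-dense among those with $\rho_j\in R_0$. They may grow arbitrarily slowly. The \emph{minimum distance pilot} is the element of the $n$th set for which $G_\eta$ is uniformly closest on $T^d$ to the empirical distribution function.

\section{Convergence of the iterates and efficiency of their limit}\label{conv}
Unless stated otherwise, $\lambda_j,\rho_j,f_{jk},F_{jk}$ now refer to $\eta_0$. Perturb them by $\dot\lambda_j$ with $\sum_j\dot\lambda_j=0$, by $\dot\rho_j$, and by adding functions $\alpha_{jk}:[0,1]\to\bR$ to the $F_{jk}$. The first-order change of $G=G_{\eta_0}$ is
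\begin{equation}\label{Gdot}
\dot G(y)=\sum_j\Big\{\dot\lambda_jC_j+\lambda_j\dot\rho_j^\top\partial_\rho C_j+\lambda_j\sum_{k:\,y_k\le1}\alpha_{jk}(y_k)\,\partial_kC_j\Big\},\qquad y\in T^d,
\end{equation}
where $C_j$ and its derivatives are evaluated at $(F_{j1}(y_1),\ldots,F_{jd}(y_d);\rho_j)$.

We call $\eta_0$ \emph{nondegenerate}, or identifiable to first order, if the linear equation $\dot G\equiv0$ has only the zero solution $(\dot\lambda,\dot\rho,\alpha)$. We call it \emph{identifiable} if, up to labels, it is the only representation of the law of $Y$ with at most $m$ components, arbitrary marginals and copula parameters in $R_0$.

Let $H_K$ be the space of directions $h=(\dot\lambda,\dot\rho,a)$ in which $\sum_j\dot\lambda_j=0$ and the $a_{jk}\in L^2(\nu)$ are constant on cells and integrate to zero. We put $\alpha_{jk}(x)=\int_{[-\infty,x]}a_{jk}\,d\nu$ and $\|h\|_p=|\dot\lambda|+|\dot\rho|+\sum_{j,k}\|a_{jk}\|_{L^p(\nu)}$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on the grid. A \emph{coordinate} $\psi$ of $\eta$ is a weight, an entry of some $\rho_j$, or a value $F_{jk}(x)$ with $x\in[0,1]$. In the last case the grids are chosen to have $x$ as an endpoint.

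\begin{theorem}\label{main}
Assume (A1) and (A2).

\noindent(a) Let $\eta_0$ be nondegenerate, $K\to\infty$ and $K\log K=o(\sqrt n)$. There are constants $\delta>0$ and $\beta<1$ such that the following hold.
\begin{enumerate}
\item With probability tending to one, $L_n$ has exactly one stationary point $\hat\eta$ in the ball $\|\eta-\eta_K\|_\infty\le\delta$ of $\Theta_K$. It maximizes $L_n$ there, and $\|\eta^{(t)}-\hat\eta\|_\infty\lesssim\beta^t$ for every $\eta^{(0)}$ in the ball.
\item $\|\hat\eta-\eta_K\|_\infty=O_P(\eps_n)$, where $\eps_n=(K\log K/n)^{1/2}$.
\item Every coordinate $\psi$ has an efficient influence function $\tilde\psi$ in the semiparametric model for $Y$, and
\[
\sqrt n\{\psi(\hat\eta)-\psi(\eta_0)\}=n^{-1/2}\sum_{i=1}^n\tilde\psi(Y_i)+o_P(1).
\]
\end{enumerate}
(b) If $\eta_0$ is degenerate, there is a coordinate $\psi$ such that, for all $\delta,b>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\|\eta-\eta_0\|_\infty\le\delta}P_\eta\big(\sqrt n|\hat\psi-\psi(\eta)|>b\big)\ge\frac12,
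\]
where the infimum is over all estimators based on $Y_1,\ldots,Y_n$.
\end{theorem}

\begin{corollary}\label{start}
In case (a) there is $\delta'>0$ with the following property. If $P(\|\tilde\eta-\eta_0\|_*\le\delta')\to1$, the starting point of Section~\ref{init} lies in the ball with probability tending to one, and conclusions 2 and 3 hold for $\eta^{(t)}$ once $t\ge\log n/\log(1/\beta)$. If $\eta_0$ is also identifiable, the minimum distance pilot meets this requirement up to labels.
\end{corollary}

\begin{remark}
Conclusion 3 means that any finite set of coordinates is estimated by a regular, asymptotically normal estimator attaining the information bound \cite[Lemma~25.23]{vdV}. If the $f_{jk}$ are $s$-H\"older on $(0,1]$ with $1/2<s\le1$, the choice $K\asymp(n/\log n)^{1/(2s+1)}$ is allowed. It gives the densities uniformly at the usual univariate rate $(\log n/n)^{s/(2s+1)}$, whatever $d$ is. No undersmoothing is needed for efficiency.
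\end{remark}

\begin{remark}\label{raw}
Suppose that the marginal densities live on $[0,1]$ and are bounded away from zero and infinity, and that $\log c$ is smooth on the closed cube, as for the Frank and FGM families. Then the two tail cells can be deleted and $Y=X$. Lemma~\ref{mono} and part (a) hold with the same proofs, so the estimator is efficient for the uncensored data. Nondegeneracy is here replaced by condition (LI) below, together with the absence of nonzero solutions with $\alpha_{jk}(0)=\alpha_{jk}(1)=0$.
\end{remark}

The proof rests on four lemmas. The following condition plays a central role.
\begin{itemize}
\item[(LI)] For every $k$ and every $x\in[0,1]$, the functions $\Pi_{1k}(x,\cdot),\ldots,\Pi_{mk}(x,\cdot)$ are linearly independent.
\end{itemize}
A dot in place of $j$ denotes the vector over the components.

\begin{lemma}\label{basic}
(i) Nondegeneracy implies (LI).

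(ii) Under (LI), $|v|\lesssim\max_{y\in T_N^{d-1}}|\sum_jv_j\lambda_j\Pi_{jk}(x,y)|$ for all $k,x,v$ and all large $N$. Every solution of $\dot G=0$ has the form $\alpha_{\cdot k}(x)=\mathcal A_k(F_{\cdot k}(x))$. Here $\mathcal A_k$ is smooth near the curve $F_{\cdot k}([0,1])$, and analytic if the copula and its margins are.

(iii) If $\eta_0$ is nondegenerate, it has a $\|\cdot\|_*$-neighborhood in which all parameters are nondegenerate and $\eta\mapsto G_\eta$ is injective.

(iv) Let $\eta_0$ be identifiable. If $G_{\eta^i}\to G$ pointwise, with copula parameters in $R_0$, then $\|\eta^i-\eta_0\|_*\to0$ after relabeling.
\end{lemma}
\begin{proof}
(i) If $\sum_jv_j\lambda_j\Pi_{jk}(x_0,\cdot)=0$, then $\alpha_{jk}=v_j1_{\{x_0\}}$, with all else zero, solves $\dot G=0$.

(ii) The inequality follows from compactness and the uniform continuity of $\Pi_{jk}$. Fix a large $N$ and consider \eqref{Gdot} at $y_k=x$ and $y_{-k}\in T_N^{d-1}$. This is a linear system of full rank for $\alpha_{\cdot k}(x)$. Its other terms are linear in the finitely many numbers $\dot\lambda$, $\dot\rho$, $\alpha_{jl}(p/N)$, $0\le p\le N$, and all coefficients are smooth functions of $F_{\cdot k}(x)$. Solving by least squares gives
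\begin{equation}\label{ls}
\alpha_{\cdot k}(x)=\mathcal A_k(F_{\cdot k}(x))+O(\sup|\dot G|),
\end{equation}
where $\mathcal A_k$ depends linearly on those numbers.

(iii) We claim that $\|(\dot\lambda,\dot\rho,\alpha)\|_*\lesssim\sup|\dot G|$ for bounded $\alpha$. Otherwise take a sequence of norm one with $\sup|\dot G|\to0$. Along a subsequence the finitely many numbers above converge. By \eqref{ls}, $\alpha$ then converges uniformly, and the limit is a solution of norm one. This proves the claim. The coefficients in \eqref{Gdot} depend continuously on the base point for $\|\cdot\|_*$, uniformly in $y$. So the inequality persists at nearby base points and for averages of the coefficients along nearby segments. Together with (ii), this gives both assertions.

(iv) By Helly's theorem, along a subsequence the weights, the copula parameters and, pointwise, the marginal distribution functions converge. A limiting marginal with positive weight is continuous on $[0,1]$, because the marginals of $G$ are. The limit therefore represents $G$ and equals $\eta_0$ up to labels. Monotone functions that converge pointwise to a continuous limit converge uniformly.
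\end{proof}

Write $f_{jk}^K=E_Kf_{jk}$, $g_K=q_K(\cdot;\eta_K)$ and $A_Kh=Dq_K(\cdot;\eta_K)[h]$ for $h\in H_K$. We drop the index when $K=\infty$. The functions $g_K=E_Kg$ are bounded away from zero and infinity uniformly in $K$. At grid points, the distribution function of $A_Kh$ is $\dot G$, and it involves $\alpha$ only at grid points. Hence
\begin{equation}\label{commute}
E_KAh=A_KE_Kh,\qquad h\in H_\infty.
\end{equation}
Put $\pi_{jk}(y)=\bar c(y;\rho_j,f_j^K)\prod_{l\ne k}f_{jl}^K(y_l)$. For $K=\infty$ this is the density of $\Pi_{jk}(y_k,\cdot)$. Differentiation gives, uniformly in $y$,
\begin{equation}\label{split}
A_Kh=\sum_kU_k+O(\|h\|_*),\qquad U_k(y)=\sum_j\lambda_ja_{jk}(y_k)\pi_{jk}(y).
\end{equation}
As $K\to\infty$, $\bar c$ converges uniformly, and $f_{jk}^K\to f_{jk}$ in $L^2$ while staying bounded. So the Gram matrices of the functions $\lambda_j\pi_{jk}$ of $y_{-k}$ converge uniformly in $y_k\in(0,1]$. Their limit extends continuously to $[0,1]$ and is positive definite under (LI). Thus, for all large $K\le\infty$,
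\begin{equation}\label{gram}
|v|^2\lesssim\int\Big(\sum_jv_j\lambda_j\pi_{jk}\Big)^2d\nu^{d-1}(y_{-k}),\qquad y_k\in(0,1],\ v\in\bR^m.
\end{equation}

\begin{lemma}\label{coerc}
If $\eta_0$ is nondegenerate, then $\|h\|_2\lesssim\|A_Kh\|_2$ for all $h\in H_K$ and all large $K\le\infty$.
\end{lemma}
\begin{proof}
Otherwise there are grids with $K\to\infty$ (possibly $K=\infty$) and $h_K\in H_K$ with $\|h_K\|_2=1$ and $\|A_Kh_K\|_2\to0$. Pass to a weak limit $h$. By the Arzel\`a-Ascoli theorem, $\|h_K-h\|_*\to0$. The functions $\dot G$ belonging to $h_K$ tend to zero uniformly at grid points. So the continuous function $\dot G$ belonging to $h$ vanishes, and $h=0$.

It follows that $\|h_K\|_*\to0$, and by \eqref{split} that $\|\sum_kU_k\|_2\to0$. For $k\ne l$, the products $a_{ik}(y_k)a_{jl}(y_l)$ tend weakly to zero in $L^2(\nu^d)$, while $\pi_{ik}\pi_{jl}$ converges strongly. Hence $\int U_kU_l\,d\nu^d\to0$, and therefore $\|U_k\|_2\to0$ for each $k$. By \eqref{gram}, $a_{jk}\to0$ in $L^2(0,1]$. The remaining entries of $h_K$ are bounded by $\|h_K\|_*$. This contradicts $\|h_K\|_2=1$.
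\end{proof}

For a parameter $\eta'\in\Theta_K$ define an inner product on $H_K$ by
\[
\langle h,h\rangle_{\eta'}=\sum_j\Big\{\frac{\dot\lambda_j^2}{\lambda_j'}+\lambda_j'|\dot\rho_j|^2+\lambda_j'\sum_k\int\frac{a_{jk}^2}{f_{jk}'}\,d\nu\Big\}.
\]
We omit the index when $\eta'=\eta_K$. The associated norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. The information operator $\cI_K$ on $H_K$ is given by $\langle h',\cI_Kh\rangle=\int A_Kh'\,A_Kh/g_K\,d\nu^d$.

Let $\mathcal E$ consist of a basis of the $(\dot\lambda,\dot\rho)$-directions and, for each $j,k$ and each cell $B$, the direction whose only nonzero entry is $a_{jk}=1_B/\nu(B)-1_{(0,1]}$. It has $O(K)$ elements, with bounded $\|\cdot\|_1$-norms. They control the oscillation of $a_{jk}/f_{jk}^K$, and $a_{jk}$ integrates to zero, so
\begin{equation}\label{dual}
\|h\|_\infty\asymp\max_{e\in\mathcal E}|\langle h,e\rangle|,\qquad h\in H_K.
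\end{equation}

\begin{lemma}\label{contr}
Let $\eta_0$ be nondegenerate. There are $\kappa>0$ and, for large finite $K$, norms $\tn{\cdot}$ on $H_K$, equivalent to $\|\cdot\|_\infty$ uniformly in $K$, such that
\[
\tn{h-\gamma\cI_Kh}\le(1-\gamma\kappa/2)\tn{h}
\]
whenever $\gamma=\gamma(\eta)$ with $\eta$ in a small fixed $\|\cdot\|_\infty$-ball about $\eta_K$. In particular, $\cI_K$ and $\cI_K^{-1}$ are bounded for $\|\cdot\|_\infty$, uniformly in $K$.
\end{lemma}
\begin{proof}
The score $A_Kh/g_K$ is the posterior average over $j$ of $\dot\lambda_j/\lambda_j+\sum_ka_{jk}/f_{jk}^K+D\log\bar c$. The bound \eqref{M} for $\eta$ applies at $\eta_K$, and $\|a_{jk}\|_1^2\le\int a_{jk}^2/f_{jk}^K\,d\nu$. So Jensen's inequality gives $\cI_K\le2(d+2)M^2\le1/\gamma$. Lemma~\ref{coerc} gives $\cI_K\ge\kappa$ for some $\kappa>0$. Hence
\begin{equation}\label{l2}
\|h-\gamma\cI_Kh\|\le(1-\gamma\kappa)\|h\|.
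\end{equation}

For $x\in(0,1]$ let $W_k(x)=\operatorname{diag}(\lambda_j/f_{jk}^K(x))$. Let $\Gamma_k(x)$ have the entries $\lambda_i\lambda_j\int\pi_{ik}\pi_{jk}/g_K\,d\nu^{d-1}$, taken at $y_k=x$. The Cauchy-Schwarz inequality and $\int\pi_{jk}\,d\nu^{d-1}=1$ give $\Gamma_k\le W_k$. By \eqref{gram}, we may decrease $\kappa$ so that $\Gamma_k\ge\kappa W_k$.

Insert \eqref{split} into the definition of $\cI_K$. Terms involving two different coordinates have bounded kernels, so
\[
\langle h',\cI_Kh\rangle=\sum_k\int_0^1a'_{\cdot k}(x)^\top\Gamma_k(x)\,a_{\cdot k}(x)\,dx+O(\|h'\|_1\|h\|_1).
\]
Taking $h'\in\mathcal E$ and using $\|\cI_Kh\|\lesssim\|h\|$, we get, uniformly in $x\in(0,1]$,
\[
(\cI_Kh)_{\cdot k}(x)=W_k(x)^{-1}\Gamma_k(x)\,a_{\cdot k}(x)+O(\|h\|).
\]
Put $[h]=\max_k\sup_{x\in(0,1]}\{a_{\cdot k}(x)^\top W_k(x)a_{\cdot k}(x)\}^{1/2}$. The last display yields
\[
[h-\gamma\cI_Kh]\le(1-\gamma\kappa)[h]+\gamma b_0\|h\|
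\]
for a constant $b_0>0$. Together with \eqref{l2}, this shows that $\tn h=[h]+(2b_0/\kappa)\|h\|$ has the required property. The bound on $\cI_K^{-1}$ follows from the Neumann series.
\end{proof}

Define the gradient $Z_n(\eta)\in H_K$ by $\langle Z_n(\eta),h\rangle=DL_n(\eta)[h]$, and put $\Delta_n=DZ_n(\eta_K)+\cI_K$.

\begin{lemma}\label{stoch}
Let $K\to\infty$ and $K\log K=o(\sqrt n)$. With all norms derived from $\|\cdot\|_\infty$:

(i) $Z_n(\eta_K)=O_P(\eps_n)$, and $\Delta_nu_K=O_P(\eps_n)$ for every bounded nonrandom sequence $u_K\in H_K$;

(ii) the operator norm of $\Delta_n$ is $o_P(1)$;

(iii) with probability tending to one, $D^2Z_n$ is bounded by a constant on a fixed ball about $\eta_K$.
\end{lemma}
\begin{proof}
For $e\in\mathcal E$ put $\bar e(y)=1+K1\{y_k\in B\}$ if $e$ belongs to an interval $B$ in coordinate $k$, and $\bar e=1$ otherwise. On a small fixed ball, $\ell=\log q_K(y;\eta)$ is a smooth function of the weights, copula parameters, endpoints and values $f_{jk}(y_k)$, all of which range over a compact set. Therefore
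\[
|D^p\ell[e,h_2,\ldots,h_p]|\lesssim\bar e(y)\|h_2\|_\infty\cdots\|h_p\|_\infty,\qquad p\le3.
\]
We have $\bar e\lesssim K$, $\mathbb E\bar e\lesssim1$ and $\mathbb E\bar e^2\lesssim K$. By Bernstein's inequality, the sample mean of a function dominated by a constant times $\bar e$ deviates from its expectation by more than $t\le1$ with probability at most $2\exp(-\kappa_1nt^2/K)$, for a constant $\kappa_1>0$.

The binned model is exact, so at $\eta_K$ we have $\mathbb ED\ell[e]=0$ and $\mathbb ED^2\ell[e,h]=-\langle e,\cI_Kh\rangle$. Now \eqref{dual} and a union bound over $\mathcal E$ give (i). The same bound applied to $\bar e$ itself gives (iii). For (ii), take in addition a union over a $1/2$-net of the unit ball of $H_K$. The net has $\exp\{O(K)\}$ points, and $n/K^2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
\emph{Convergence.} Let $\mathcal B=\{\tn{\eta-\eta_K}\le\delta_1\}$. By Lemma~\ref{stoch}, for $\delta_1$ small and with probability tending to one, $\tn{DZ_n+\cI_K}\le\kappa/8$ on $\mathcal B$. By Lemma~\ref{contr}, the map $\eta\mapsto\eta+\gamma Z_n(\eta)$ then has Lipschitz constant $1-3\gamma\kappa/8$ on $\mathcal B$, for each fixed $\gamma\in\gamma(\mathcal B)$. It maps $\mathcal B$ into itself once $\tn{Z_n(\eta_K)}\le3\kappa\delta_1/8$. Thus $Z_n$ has a unique zero $\hat\eta$ in $\mathcal B$, and
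\[
\tn{\hat\eta-\eta_K}\le\frac8{3\kappa}\tn{Z_n(\eta_K)}=O_P(\eps_n).
\]
This is conclusion 2.

Write \eqref{update} as $\eta^+=\eta+\gamma V_n(\eta)$, and for the rest of this step let $\lambda_j,f_{jk}$ refer to the current $\eta$. Direct differentiation shows that the gradient of $L_n$ for $\langle\cdot,\cdot\rangle_\eta$ has the blocks
\[
\hat\lambda-\lambda,\qquad(\hat\lambda_j/\lambda_j)r_j,\qquad(\hat\lambda_j/\lambda_j)(\hat f_{jk}-f_{jk}+s_{jk}f_{jk}).
\]
By \eqref{dual}, which also holds for $\langle\cdot,\cdot\rangle_\eta$, this gradient differs from $Z_n(\eta)$ by $O(\delta_1\tn{Z_n(\eta)})$. Also $\tn{Z_n(\eta)}\lesssim\tn{\eta-\hat\eta}\le2\delta_1$, so the first block shows that $\hat\lambda_j/\lambda_j=1+O(\delta_1)$. Hence $\tn{V_n(\eta)-Z_n(\eta)}\lesssim\delta_1\tn{\eta-\hat\eta}$. For $\delta_1$ small enough we obtain
\[
\tn{\eta^+-\hat\eta}\le(1-\gamma(\eta)\kappa/4)\tn{\eta-\hat\eta},\qquad\eta\in\mathcal B.
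\]
The step size is bounded below on $\mathcal B$. If $\tn{\eta^{(0)}-\eta_K}\le\delta_1/2$ and $\tn{\hat\eta-\eta_K}\le\delta_1/4$, the iterates stay in $\mathcal B$ and converge geometrically. By Lemma~\ref{mono}, $L_n(\eta^{(0)})\le L_n(\hat\eta)$. This is conclusion 1.

\emph{Linear expansion.} The coordinate $\psi$ is linear, with $|\psi(h)|\lesssim\|h\|_1$, $\psi(E_Kh)=\psi(h)$ and $\psi(\eta_K)=\psi(\eta_0)$. By Lemma~\ref{coerc}, for large $K\le\infty$ there is $u_K\in H_K$ with $\langle\cI_Ku_K,h\rangle=\psi(h)$ for all $h\in H_K$. For finite $K$, \eqref{dual} and Lemma~\ref{contr} give $\|u_K\|_\infty\lesssim1$. Put $\tilde\psi_K=A_Ku_K/g_K$ and $\hat h=\hat\eta-\eta_K$. Taylor's formula, the symmetry of $\Delta_n$ and Lemma~\ref{stoch}(iii) yield
\[
0=\langle Z_n(\hat\eta),u_K\rangle=\frac1n\sum_i\tilde\psi_K(Y_i)-\psi(\hat h)+\langle\hat h,\Delta_nu_K\rangle+O_P(\eps_n^2).
\]
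The third term is $O_P(\eps_n^2)$ by Lemma~\ref{stoch}(i), and $\eps_n^2=o(n^{-1/2})$.

\emph{Efficiency.} For bounded $h$, the path $\eta_0+th$ has the score $Ah/g$. The function $\tilde\psi=Au_\infty/g$ lies in the closure of these scores and satisfies $\int\tilde\psi\,Ah\,d\nu^d=\psi(h)$. It is therefore the efficient influence function. Both $\tilde\psi_K$ and $\tilde\psi$ have mean zero, so it remains to show that $\tilde\psi_K\to\tilde\psi$ in $L^2(g)$.

All the following integrals are with respect to $\nu^d$. Since $\tilde\psi_K$ is constant on cells, \eqref{commute} gives
\[
\int\tilde\psi_K\tilde\psi g=\int\tilde\psi_KA_KE_Ku_\infty=\psi(u_\infty)=\int\tilde\psi^2g.
\]
Next, $Au_K$ and $\tilde\psi_K$ are uniformly bounded, while $E_K\tilde\psi\to\tilde\psi$ and $g_K\to g$ in $L^2$. Hence
\[
\int\tilde\psi_K^2g=\psi(u_K)=\int\tilde\psi\,Au_K=\int\tilde\psi\,E_KAu_K+o(1)=\int\tilde\psi\tilde\psi_Kg+o(1).
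\]
The two displays imply $\int(\tilde\psi_K-\tilde\psi)^2g\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
We find a coordinate $\psi$ and bounded directions $h$ with $\psi(h)$ a fixed nonzero number and $\|Ah\|_2$ arbitrarily small. Any Lipschitz $\alpha_{jk}$ comes from a bounded $a_{jk}$, equal to $\alpha_{jk}'$ on $(0,1]$, to $\alpha_{jk}(0)$ at $-\infty$ and to $-\alpha_{jk}(1)$ at $\infty$.

If (LI) holds, a nonzero solution of $\dot G=0$ is Lipschitz by Lemma~\ref{basic}(ii). It gives $Ah=0$, and one of its coordinates is nonzero.

If (LI) fails, choose $k$, $x_0$ and $v\ne0$ such that $w(x,y_{-k})=\sum_jv_j\lambda_j\pi_{jk}$ vanishes at $x=x_0$. This function is Lipschitz in $x$, uniformly in $y_{-k}$. Take $\alpha_{jk}=v_j\chi$ with $\chi(x)=(1-|x-x_0|/\eps)_+$, and all else zero. For small $\eps$, $\chi w$ vanishes at $x=0$ and $x=1$. So $Ah=0$ when $y_k=\pm\infty$, and $Ah=\partial_x(\chi w)$ otherwise. This is bounded uniformly in $\eps$ and supported in $|x-x_0|\le\eps$. Thus $\|Ah\|_2\lesssim\sqrt\eps$, whereas $\alpha_{\cdot k}(x_0)=v$.

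In either case, rescale so that $\psi(h)=3b$, and compare $\eta_0$ with $\eta_0+h/\sqrt n$. The chi-squared divergence for one observation is $n^{-1}\{\int(Ah)^2/g\,d\nu^d+o(1)\}$. So the total variation distance between the two laws of the sample has an upper limit that can be made arbitrarily small. No value of $\hat\psi$ is within $b/\sqrt n$ of both targets. The two error probabilities therefore add up to at least one minus that distance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{start}]
The empirical term in \eqref{reg} has the expectation $\sum_jf_{jk}^K(x)\lambda_j\Pi_{jk}(x,y)+O(1/K)$. By Bernstein's inequality it is within $O_P(\eps_n)$ of its expectation, uniformly in $B$ and $y$. Moreover, $\tilde\lambda_j\tilde\Pi_{jk}=\lambda_j\Pi_{jk}+O(\delta')$. For small $\delta'$, Lemma~\ref{basic}(ii) gives $v=f_{\cdot k}^K(x)+O(\delta')+o_P(1)$, uniformly in $B$. Hence $\|\eta^{(0)}-\eta_K\|_\infty\le O(\delta')+o_P(1)$, and Theorem~\ref{main}(a) applies. For the minimum distance pilot, $\sup|G_{\tilde\eta}-G|\to0$ almost surely by the Glivenko-Cantelli theorem, and Lemma~\ref{basic}(iv) applies.
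\end{proof}

\section{Mixtures to which the results apply}\label{appl}
\subsection{Analytic copula families}
All the families listed after (A1) also satisfy the following condition.
\begin{itemize}
\item[(A3)] The functions in (A1) are real analytic. The map $\rho\mapsto c(\cdot;\rho)$ is injective and differentiable in $L^1$, with linearly independent partial derivatives.
\end{itemize}

\begin{theorem}\label{generic}
Assume (A1) and (A3), and fix $\lambda$ and $\rho_1,\ldots,\rho_m\in R_0$. If $d=2$, assume that at most one component has the independence copula. Among the marginals satisfying (A2), those for which $\eta$ is nondegenerate and identifiable form an open dense set for $\|\cdot\|_*$. Densities that are continuous on $[0,1]$ can be moved into this set by smooth perturbations of arbitrarily small uniform norm.
\end{theorem}
On this set, the procedure of Section~\ref{algo} is efficient and needs no starting value from the user. The restriction for $d=2$ excludes the unidentifiable case of \cite{HZ}.

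\begin{proof}
Nondegeneracy is an open property by Lemma~\ref{basic}(iii). Suppose that $\eta_0$ has both properties and $\eta^i\to\eta_0$. Any other representations of $G_{\eta^i}$ tend to $\eta_0$ by Lemma~\ref{basic}(iv), and so eventually equal $\eta^i$ by Lemma~\ref{basic}(iii). This proves openness.

Densities continuous on $[0,1]$ are dense, so start from such densities. Take disjoint countable dense sets $D_1,\ldots,D_m\subset(0,1)$. Add to $f_{jk}$ a uniformly small function of bounded variation and zero integral whose jump set is $D_j$. We show that the resulting parameter has both properties. By openness, the added functions can then be smoothed.

If $\phi_1,\ldots,\phi_m$ are continuous and $\sum_j\phi_jf_{jk}=0$ almost everywhere on an open interval, comparing one-sided limits on $D_j$ gives $\phi_j=0$. Repeating this in several variables, we obtain:
\begin{itemize}
\item[(J)] For any set $S$ of coordinates, the $m^{|S|}$ products $\prod_{k\in S}f_{j_kk}(y_k)$ are linearly independent over the continuous functions on every open box.
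\end{itemize}
Write $c_j(y)=c(F_{j1}(y_1),\ldots,F_{jd}(y_d);\rho_j)$. Since $\Pi_{jk}$ has the density $c_j\prod_{l\ne k}f_{jl}$ in the window, (J) implies (LI). It also implies:
\begin{itemize}
\item[(P)] If $d=2$ and $i\ne j$, then on no open rectangle is $c_i/c_j$ a function of $y_1$ times a function of $y_2$.
\end{itemize}
Indeed, otherwise take the mixed derivative of the logarithm. By (J), $\partial_1\partial_2\log c$ vanishes on an open set for both $\rho_i$ and $\rho_j$. By analyticity, both copulas are then the independence copula.

\emph{Step 1: a solution of $\dot G=0$ splits into components.} By Lemma~\ref{basic}(ii), $\alpha_{jk}'=\sum_ib_{jik}f_{ik}$ with continuous $b_{jik}$. Differentiating \eqref{Gdot} once in each variable gives
\[
\sum_{j,k,i}\lambda_jc_j(y)b_{jik}(y_k)f_{ik}\prod_{l\ne k}f_{jl}+\sum_j\phi_j(y)\prod_lf_{jl}=0
\]
with continuous $\phi_j$. If $d\ge3$, the products with $i\ne j$ are all distinct, so $b_{jik}=0$ by (J). If $d=2$, the coefficient of $f_{i1}f_{j2}$ gives $\lambda_jc_jb_{ji1}(y_1)+\lambda_ic_ib_{ij2}(y_2)=0$, and (P) leads to the same conclusion.

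Let $\dot G_j$ be the $j$th summand of \eqref{Gdot}. For fixed $y_{-k}\in T^{d-1}$, its derivative in $y_k$ is now a continuous function times $f_{jk}$. By (J), each $\dot G_j$ is constant in $y_k\in[0,1]$.

\emph{Step 2: each component of the solution vanishes.} Put $\mu=\dot\lambda_j/\lambda_j$. Setting all other coordinates to $\infty$ shows that $\alpha_{jk}=e_k-\mu F_{jk}$ for constants $e_k$. Consider any two coordinates, say the first two. For this step let $C$ be the corresponding margin of the copula, viewed as a distribution function on $\bR^2$ with density $c$. Let $\dot C$ and $\dot c\in L^1$ be their derivatives in the direction $\dot\rho_j$. Put
\[
\xi(u)=(e_1,e_2)-\mu u,\qquad\Psi=\mu C+\dot C+\xi^\top\nabla C.
\]
By Step 1 and analyticity, $\Psi$ is constant on $(0,1)^2$. It equals $e_1$ on $(0,1)\times(1,\infty)$, $e_2$ on $(1,\infty)\times(0,1)$, $\mu$ on $(1,\infty)^2$, and zero where a coordinate is negative. So the distribution
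\[
\partial_1\partial_2\Psi=\mu c+\dot c+\operatorname{div}(c\,\xi)
\]
is a combination of point masses at the corners of the square.

Let $z$ be a corner and $v$ a unit vector orthogonal to $\xi(z)$. Test with $\phi_\eps(u)=\zeta(u)\chi(v^\top(u-z)/\eps)$, where $\zeta$ and $\chi$ are smooth bumps, $\zeta(z)=\chi(0)=1$, and $\zeta$ vanishes at the other corners. Since $v^\top\xi(u)=-\mu v^\top(u-z)$, both $\phi_\eps$ and $\xi^\top\nabla\phi_\eps$ are uniformly bounded, and they tend to zero off a line. By dominated convergence the mass at $z$ is zero. Hence $\Psi=0$ and $e_1=e_2=\mu=0$.

Thus $\dot\lambda_j=0$ and all $\alpha_{jk}=0$. Then $\dot\rho_j^\top\partial_\rho c$, for the full copula, vanishes on an open box, and (A3) gives $\dot\rho_j=0$. So $\eta$ is nondegenerate.

\emph{Step 3: a second representation has the same conditional laws.} Mark a second representation by tildes. Its marginals are Lipschitz on $[0,1]$, because those of $G$ are. Outside a finite set of points $x$, the set of $j$ with $0<\tilde F_{j1}(x)<1$ is locally constant. Summing on the right over these $j$, we have for each $y$ and almost every $x$
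\begin{equation}\label{cond}
\sum_i\lambda_if_{i1}(x)\Pi_{i1}(x,y)=\sum_j\tilde\lambda_j\tilde f_{j1}(x)\tilde\Pi_{j1}(x,y).
\end{equation}
The rank $p$ of the functions $\tilde\Pi_{j1}(x,\cdot)$ is lower semicontinuous in $x$, hence locally constant on an open dense set $O$. Near a point of $O$, choose $p$ of these functions and $p$ values of $y$ with a nonzero determinant. Border it with the function $\Pi_{i1}(x,\cdot)$ and any further value of $y$. The resulting determinants $\phi_i(x)$ are continuous, and $\sum_i\lambda_if_{i1}\phi_i=0$ by \eqref{cond}. So they vanish by (J), and each $\Pi_{i1}(x,\cdot)$ lies in the span of the $\tilde\Pi_{j1}(x,\cdot)$.

By (LI), $p=m$. There are thus $m$ components, $0<\tilde F_{j1}<1$ on $(0,1)$, and $\tilde\Pi_{j1}=\sum_i\Lambda_{ji}(x)\Pi_{i1}$ with $\Lambda$ continuous and invertible on $O$. The same holds for the other coordinates. Passing to densities,
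\[
\tilde c_j(y)\prod_{l\ge2}\tilde f_{jl}=\sum_i\Lambda_{ji}(y_1)c_i(y)\prod_{l\ge2}f_{il},
\]
and this function is not zero almost everywhere. Fix $j$. Freezing all variables but $y_l$ shows that $\tilde f_{jl}=\sum_i\phi_{il}f_{il}$ with continuous $\phi_{il}$. Substitute this back and use (J). Then $\tilde c_j\prod_{l\ge2}\phi_{i_ll}$ equals $\Lambda_{ji}c_i$ if all $i_l$ equal $i$, and vanishes if the $i_l$ are not all equal.

Two nonzero entries in row $j$ of $\Lambda$ would contradict this directly if $d\ge3$, and would contradict (P) if $d=2$. Evaluating at $y=(\infty,\ldots,\infty)$ shows that the single nonzero entry is $1$. By continuity, (LI) and the connectedness of $(0,1)$, we may relabel so that $\tilde\Pi_{j1}=\Pi_{j1}$ for all $x\in(0,1)$. Now \eqref{cond} gives $\tilde\lambda_j\tilde f_{j1}=\lambda_jf_{j1}$. The same conclusions hold in every coordinate. The labeling is the same in all of them, because the weighted component densities on $(0,1)^d$ are distinct by (J).

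\emph{Step 4: the two representations coincide.} Fix $j$. By Step 3, $\tilde\lambda_j\tilde F_{jk}=\lambda_jF_{jk}+e_k$ on $[0,1]$ for some constants $e_k$. For the bivariate margins of the two copulas, $\tilde\Pi_{j1}=\Pi_{j1}$ reads
\[
\partial_1\tilde C\Big(\frac{\lambda_ju_1+e_1}{\tilde\lambda_j},\frac{\lambda_ju_2+e_2}{\tilde\lambda_j}\Big)=\partial_1C(u_1,u_2).
\]
By analyticity this holds wherever all four arguments are in $(0,1)$. For almost every $u_1$, each side increases continuously and strictly from $0$ to $1$ as its second argument runs through $(0,1)$. The two corresponding intervals for $u_2$ must therefore coincide, so $e_2=0$ and $\tilde\lambda_j=\lambda_j$. By symmetry all $e_k=0$. The two copula densities then agree on an open box, and (A3) gives $\tilde\rho_j=\rho_j$.
\end{proof}

\subsection{Gaussian copulas}
For Gaussian copulas, nondegeneracy can be checked for given marginals. Let $d=2$, $u_j=\Phi^{-1}(F_{j1}(y_1))$, $v_j=\Phi^{-1}(F_{j2}(y_2))$, and
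\[
z_j=\frac{v_j-\rho_ju_j}{(1-\rho_j^2)^{1/2}},\qquad\tilde z_j=\frac{u_j-\rho_jv_j}{(1-\rho_j^2)^{1/2}}.
\]
Then $\Phi(z_j)$ and $\Phi(\tilde z_j)$ are the two conditional distribution functions of component $j$.

\begin{theorem}\label{gauss}
Let $d=2$, let the copulas be Gaussian with all $\rho_j\ne0$, and assume (A2). Suppose that, for $i\ne j$, none of the functions $z_i-z_j$, $\tilde z_i-\tilde z_j$, $\tilde z_i\pm z_j$ vanishes identically on a nonempty open subset of $(0,1)^2$. Then $\eta_0$ is nondegenerate if and only if (LI) holds.
\end{theorem}

We use the following consequence of a theorem of Ax \cite{Ax}. If $h_1,\ldots,h_N$ are analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants, then the field generated by the $h_p$ and $e^{h_p}$ has transcendence degree at least $N$ over $\mathbb C$.

\begin{proof}
Necessity is Lemma~\ref{basic}(i). Assume (LI) and $\dot G=0$. By Lemma~\ref{basic}(ii), $\alpha$ is continuous and $\dot G(y)=\Psi(u(y_1),v(y_2))$ on $(0,1)^2$. Here $\Psi$ is analytic, $u=(u_j)$ and $v=(v_j)$. It suffices to show that $\dot\lambda=0$, $\dot\rho=0$, and that all $\alpha_{j1}(y_1)$ and $\alpha_{j2}(y_2)$ vanish at some point $y$ of any given open rectangle. Shrink the rectangle so that the functions in the statement have no zeros on it.

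\emph{Reduction to analytic marginals.} Choose a subinterval $I$ of the first side and a connected analytic submanifold $\mathcal Z\supset u(I)$ of the domain of $\Psi$ in its first argument, with $\dim\mathcal Z$ as small as possible. We may assume that $\mathcal Z$ is a single chart. An analytic function on $\mathcal Z$ that vanishes on $u(I)$ vanishes identically. Otherwise it, or one of its derivatives, would vanish on $u(I)$ and have a nonzero gradient at a point of $u(I)$. Its zero set would then give a manifold of smaller dimension for a subinterval. Choose $\mathcal Z'$ for $v$ in the same way. Then $\Psi=0$ on $\mathcal Z\times\mathcal Z'$.

At almost every point of $I$, the vector $u'$ exists, has positive entries and is tangent to $\mathcal Z$. Replace $u$ near such a point by an analytic arc in $\mathcal Z$ with the same value and derivative there, and do likewise for $v$. The equation $\dot G=0$ still holds near the chosen point, and the value of $\alpha$ at that point is unchanged. We may thus assume that the marginals and $\alpha$ are analytic on a small rectangle.

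\emph{Separation into classes.} Let $g_j$ be $\lambda_j$ times the $j$th component density, $a_j=\alpha_{j1}/f_{j1}$ and $b_j=\alpha_{j2}/f_{j2}$. The mixed derivative of $\dot G=0$ is
\begin{equation}\label{gflex}
\sum_j\{\partial_1(a_jg_j)+\partial_2(b_jg_j)+S_jg_j\}=0,
\end{equation}
where $S_j=\dot\lambda_j/\lambda_j+\dot\rho_j\partial_\rho\log c$ is a quadratic polynomial in $(u_j,v_j)$. Let $\mathcal K$ be the field of quotients of finite sums of products of an analytic function of $y_1$ and one of $y_2$. It is closed under differentiation. The $j$th term of \eqref{gflex} is an element of $\mathcal K$ times $e^{h_j}$, where $h_j=\rho_ju_jv_j/(1-\rho_j^2)$. Put $i$ and $j$ in the same class if $\partial_1\partial_2(h_i-h_j)\equiv0$. We claim that \eqref{gflex} holds for each class separately.

If not, there is a shortest nontrivial relation over $\mathcal K$ among exponentials $e^{h_j}$ from distinct classes. Dividing by one term and differentiating gives shorter relations, so the ratios of the terms are constant. Hence $e^h\in\mathcal K$ for some $h=h_i-h_j$ with $\partial_1\partial_2h\not\equiv0$. For some $x$, the function $\partial_1h(x,\cdot)$ takes an interval of values. So for every $N$ there are $t_1,\ldots,t_N$ such that the $h(\cdot,t_p)$ are linearly independent over $\mathbb Q$ modulo constants, and the denominator of $e^h$ does not vanish identically at $y_2=t_p$. All $h(\cdot,t_p)$ and $e^{h(\cdot,t_p)}$ lie in one finitely generated field that does not depend on $N$. For large $N$ this contradicts the theorem of Ax.

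\emph{A single class.} Within a class, the functions $\rho_ju_j'v_j'/(1-\rho_j^2)$ coincide. So the $u_j$ are increasing affine functions of one variable $s$, and the $v_j$ of one variable $t$. In these variables \eqref{gflex} keeps its form, and $g_j=e^{\omega st}P_j(s)Q_j(t)$. Here $\omega\ne0$, and $\log P_j$ and $\log Q_j$ are quadratic polynomials with second derivatives $-\sigma_j^2<0$ and $-\tau_j^2<0$. With $\sigma_j,\tau_j>0$, we have $\partial_s\log g_j=-\sigma_j\tilde z_j$ and $\partial_t\log g_j=-\tau_jz_j$.

By hypothesis, no two $P_j$ and no two $Q_j$ are proportional. Each of the two families is therefore linearly independent over the polynomials. Equation \eqref{gflex} becomes
\[
\sum_j\big[\{(a_jP_j)'+\omega t\,a_jP_j\}Q_j+\{(b_jQ_j)'+\omega s\,b_jQ_j\}P_j+S_jP_jQ_j\big]=0.
\]
Apply in $t$ a linear functional that is $1$ on $tQ_j$ and zero on the other functions $Q_i$, $tQ_i$. This shows that $a_jP_j=\sum_ip_{ij}(s)P_i$ with polynomials $p_{ij}$. Likewise $b_iQ_i=\sum_jq_{ij}(t)Q_j$. The coefficient of $P_iQ_j$ now gives
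\[
p_{ij}'+q_{ij}'-\sigma_i\tilde z_i\,p_{ij}-\tau_jz_j\,q_{ij}+1_{\{i=j\}}S_j=0.
\]
Applying $\partial_s\partial_t$ shows that $p_{ij}$ and $q_{ij}$ are affine.

Let $i\ne j$. The coefficients of $s^2$ and $t^2$ show that $p_{ij}$ and $q_{ij}$ are constants. Unless both vanish, $\tilde z_i=\theta z_j$ for a constant $\theta$. Comparing slopes gives $\sigma_i=-\theta\omega/\tau_j$ and $-\omega/\sigma_i=\theta\tau_j$. Then $\theta=\pm1$, which is excluded.

So $a_j=p_{jj}$ and $b_j=q_{jj}$ are affine. The equation for $i=j$ is then a linear relation among the scores of a bivariate normal measure for its total mass, two locations, two scales and correlation. These six polynomials are linearly independent. Hence $\dot\lambda_j$, $\dot\rho_j$, $a_j$ and $b_j$ all vanish.
\end{proof}

\begin{remark}
For $d\ge3$, a Gaussian copula mixture is nondegenerate if all its bivariate margins are, as one sees by setting the other coordinates to $\infty$ in \eqref{Gdot}.
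\end{remark}

\begin{remark}
Let the true components be bivariate normal with nonzero correlations, while the model leaves the marginals unspecified. Suppose that their $m$ conditional variances are distinct in each direction. Suppose also that no regression line of $X_2$ on $X_1$ is a regression line of $X_1$ on $X_2$ in another component. Distinct normal distribution functions are linearly independent on every interval, so Theorem~\ref{gauss} gives nondegeneracy for every window.

In contrast, take two components with the same marginals and correlations $\rho$ and $-\rho$. Their conditional laws agree at the median $x_0$ of $X_1$. If $x_0$ is in the window, the proof of Theorem~\ref{main}(b) shows that $F_{11}(x_0)$ cannot be estimated locally uniformly at the rate $n^{-1/2}$.
\end{remark}

\section{Conclusion}\label{concl}
The iteration \eqref{update} updates all the parameters of a copula-based mixture, never leaves the model, and increases one fixed likelihood. It converges locally at a geometric rate to an efficient estimator at every parameter where root-$n$ estimation is possible. For the standard families these parameters are typical, and a starting point can then be found from the data.

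The results have several limitations. Outside the setting of Remark~\ref{raw}, efficiency refers to the censored observations, and we do not determine how much information remains in the tails as the window grows. The step size is conservative, the minimum distance pilot requires a search, and we have not studied the finite-sample behavior numerically. The number of components is taken as known, and the cost of a cell probability grows like $2^d$.

Two further questions remain open. One is the optimal rate at degenerate parameters, where Theorem~\ref{main}(b) only excludes $n^{-1/2}$. The other is whether efficiency survives when $K$ is of order $\sqrt n$ or larger.

\end{document}
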